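\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Summ}{\textsc{Summary}}

\title{Optimal Deterministic Streaming Algorithms for Non-monotone Submodular Maximization under Knapsack Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study single-pass maximization of a non-negative, non-monotone submodular function under $d$ knapsack constraints, with real costs standardized to be at least $1$ and capacities equal to $b$. Sun, Zhang and Zhang gave a deterministic $\frac1{4(d+1)}-\epsilon$ approximation with $O(b\log b)$ memory. For one knapsack, Hajiaghayi, Mittal and Monemizadeh recently obtained randomized ratios $0.4289$ for real costs and $4/9-\epsilon$ for costs of bounded precision.

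For every fixed $d$ and $\epsilon$, we give a deterministic $4/9-\epsilon$ approximation with polynomially many queries and no assumption on precision. Its memory is $O(b\log b)$ for one knapsack and polynomial in $b$ for several. No randomized algorithm with memory polynomial in $b$ and polynomially many queries beats $4/9$ by a constant. The optimal ratio therefore depends neither on the number of knapsacks nor on the use of randomness. With $O(b\log b)$ memory we obtain $\frac4{4d+5}-\epsilon$ for $d\le3$ and $\frac1{3\sqrt{d-1}}-\epsilon$ for $d\ge4$.
\end{abstract}

\section{Introduction}

Many selection problems, such as summarizing a collection of documents, ask for a set of high submodular value within a few budgets. When redundancy is penalized, the objective is not monotone. When the data arrive as a long stream, most elements must be discarded before the rest have been seen.

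Under a cardinality constraint, the single-pass problem is well understood. The best ratio for monotone functions is $1/2$ \cite{BMKK14,FNSZ23}. It extends to non-monotone functions if exponentially many queries are allowed \cite{AEFNS22}. With polynomially many queries, Hajiaghayi, Mittal and Monemizadeh \cite{HMM26} proved that the best ratio is $4/9$, and attained it with a randomized algorithm.

Less is known for knapsacks. A streaming algorithm has to replace discarded optimal elements by stored ones, and a replacement that is slightly more expensive can destroy feasibility. For $d$ knapsacks, Sun, Zhang and Zhang \cite{SZZ23} gave a deterministic algorithm with ratio $\frac1{4(d+1)}-\epsilon$. They asked whether this can be improved, and whether deterministic algorithms can match randomized ones under a cardinality constraint. We answer both questions, with the optimal constant.

\subsection{Our Contribution}

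We use the model of \cite{SZZ23}: costs are real numbers in $[1,b]$ and every capacity is $b$. Let $n$ be the length of the stream and $k\le b$ the largest size of a feasible set. Both $d$ and $\epsilon$ are constants. Our algorithms are deterministic, make one pass and polynomially many queries, and respect all capacities exactly.
\begin{itemize}
\item For one knapsack we obtain ratio $4/9-\epsilon$ with $O(b\log b)$ memory. The best previous ratio for real costs was $0.4289$, by a randomized algorithm \cite{HMM26}. Unit costs give a deterministic $4/9-\epsilon$ approximation for cardinality.
\item For $d\ge2$ knapsacks we obtain the same ratio $4/9-\epsilon$ with $b^{O(d\log d/\epsilon)}$ memory.
\item For $d$ knapsacks and $O(b\log b)$ memory we obtain ratio $\rho_d-\epsilon$, where
\[
\rho_d=\frac4{4d+5}\quad(d\le3),\qquad \rho_d=\frac1{3\sqrt{d-1}}\quad(d\ge4).
\]
\item Beating $4/9$ by a constant requires $\Omega(n)$ stored elements or $e^{\Omega(b)}$ queries, even with randomization and for $d=1$. The first two ratios are thus optimal.
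\end{itemize}
The algorithmic results are Theorem~\ref{thm:main} and the lower bound is Theorem~\ref{thm:hard}; see Table~\ref{tab:main}. The hidden constants involve Ramsey numbers, so the algorithms are not practical. Those with $O(b\log b)$ memory make $(\log b)^{O(1)}$ queries per element, compared with $O(\log b)$ in \cite{SZZ23}.

\begin{table}[ht]
\centering\small
\begin{tabular}{llccc}
\hline
Constraint & Reference & Ratio & Memory & Type\\
\hline\hline
Cardinality & \cite{SZZ23} & $1/6$ & $O(k\log k)$ & Det\\
Cardinality & \cite{AEFNS22} with \cite{CLSZ26} & $0.286$ & $O(k)$ & Det\\
Cardinality & \cite{HMM26} & $4/9$ & $O(k\log k)$ & Rand\\
Cardinality & Theorem~\ref{thm:main} & $4/9$ & $O(k\log k)$ & Det\\
\hline
Knapsack, integer costs & \cite{HMM26} & $4/9$ & $k\log^{O(1)}(nB)$ & Rand\\
Knapsack, real costs & \cite{SZZ23} & $1/8$ & $O(b\log b)$ & Det\\
Knapsack, real costs & \cite{HMM26} & $0.4289$ & $O(k\log^{11}n)$ & Rand\\
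Knapsack, real costs & Theorem~\ref{thm:main} & $4/9$ & $O(b\log b)$ & Det\\
\hline
$d$-knapsack & \cite{SZZ23} & $1/(4d+4)$ & $O(b\log b)$ & Det\\
$d$-knapsack & Theorem~\ref{thm:main} & $\rho_d$ & $O(b\log b)$ & Det\\
$d$-knapsack & Theorem~\ref{thm:main} & $4/9$ & $b^{O(d\log d/\epsilon)}$ & Det\\
\hline
\end{tabular}
\caption{Single-pass algorithms for non-monotone objectives with polynomially many queries. Ratios omit $-\epsilon$, memory counts stored elements, and $B$ is the integer capacity.}
\label{tab:main}
\end{table}

\subsection{Related Work}

The closest work is \cite{HMM26}. Besides the results in Table~\ref{tab:main}, it gives a deterministic $1/2-\epsilon$ approximation for monotone functions under one knapsack. It also shows that, for unrestricted real costs, no algorithm with $k\operatorname{polylog}n$ memory and polynomially many queries achieves $0.4317$. This is consistent with our result, whose memory depends on $b$. Our one-knapsack algorithm also fits in $k(\log b)^{O(1)}$ memory, so that barrier needs a very wide range of costs; high precision alone does not cause it. The $4/9$ hardness of \cite{HMM26} is stated for $k\operatorname{polylog}n$ bits. We prove a version for larger memory because our $d$-knapsack algorithm needs it.

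For $d$ knapsacks and monotone functions, Yu, Xu and Cui \cite{YXC16} obtained $\frac1{2d+1}-\epsilon$. For additive functions, Ganguly and Sohler \cite{GS09} showed that $1/\sqrt d$ is the right order of the ratio in small space. Our bound $\rho_d$ rests on a similar view of each constraint as a conflict between two elements. Offline, Aggarwal and Lu \cite{AL26} obtained $4/9$ for down-closed constraints, and Aggarwal and Du \cite{AD26} improved this to $2\sqrt3-3$.

We borrow several ideas. Disjoint threshold solutions followed by an offline step come from Alaluf et al.~\cite{AEFNS22}. The separation of valuable from small elements follows Kulik et al.~\cite{KST13}, and the guessing of $\OPT$ follows \cite{BMKK14}. The merging of stream segments resembles smooth histograms \cite{BO07}, and Ramsey's theorem is already used in the monotone knapsack algorithm of \cite{HMM26}. Our offline inequality is a variant of the ordered-coordinate inequality of \cite{AL26}, which is related to double greedy \cite{BFNS15}. We derandomize it by the extreme-point method of Buchbinder and Feldman \cite{BF18}. The hard instance joins a coverage construction in the style of \cite{FNSZ23} to a hidden cut \cite{FMV11}; attaching a hidden cut to a monotone instance is also the approach of \cite{HMM26}. The proofs below use no result from these papers as a black box.

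\subsection{Organization}

Section~\ref{sec:pre} fixes the model. Section~\ref{sec:large} shows how to replace a few large elements without increasing their total weight. Section~\ref{sec:off} gives the offline step. Section~\ref{sec:main} combines these with a threshold rule for small elements. Section~\ref{sec:hard} proves the lower bound, and Section~\ref{sec:con} lists open questions.

\section{Preliminaries}\label{sec:pre}

We write $S+e$ for $S\cup\{e\}$, $S-e$ for $S\setminus\{e\}$, and $f(A\mid S)$ for $f(A\cup S)-f(S)$.

\begin{definition}[Submodular Function]
A function $f:2^N\to\mathbb R$ is submodular if $f(e\mid S)\ge f(e\mid T)$ whenever $S\subseteq T\subseteq N$ and $e\notin T$.
\end{definition}

\begin{definition}[$d$-Knapsack]
Each element has real costs $c_1(e),\dots,c_d(e)\in[1,b]$, where $b\ge2$ is known in advance. A set $S$ is feasible if $c_j(S)=\sum_{e\in S}c_j(e)\le b$ for all $j$.
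\end{definition}

The objective $f$ is non-negative and submodular, and $\OPT$ is its maximum over feasible sets. Elements arrive with their costs in arbitrary order. An algorithm may query $f$ on any set of stored elements, including the current one, and must output a feasible set of stored elements. As in \cite{SZZ23}, we count stored elements and queries. Our memory bounds also cover the numbers kept during the pass. The final offline step uses working space polynomial in the number of stored elements.

Non-negativity gives $f(A\cup B)\le f(A)+f(B)$. The following standard fact will take the place of monotonicity.

\begin{lemma}\label{lem:disjoint}
If $A_1,\dots,A_p$ are pairwise disjoint and $X$ is any set, then $f(X\cup A_i)\ge(1-1/p)f(X)$ for some $i$.
\end{lemma}
\begin{proof}
We have $\sum_i f(A_i\mid X)\ge f(\bigcup_iA_i\mid X)\ge-f(X)$.
\end{proof}

\section{Streaming Algorithm for Large Elements}\label{sec:large}

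In this section each element has a \emph{type} from a finite set $\Gamma$ and an integer \emph{weight} $w(e)\in[0,W]$, where $W\ge4$. The function $g$ is submodular, and $0\le g(S)\le M$ whenever $|S|\le h$. The quantities $h$, $M$, $|\Gamma|$ and $\eta>0$ are constants.

\begin{definition}[Substitute]
A set $R$ is a substitute for a nonempty set $A$ if they have the same multiset of types, $w(R)\le w(A)$, and some $r\in R$ satisfies
\begin{equation}\label{eq:sub}
\sum_{e\in A}g(e\mid R-r)\le g(R)-g(\emptyset)+\eta|A|.
\end{equation}
\end{definition}

We keep substitutes for all sets of at most $h$ discarded elements in $(\log W)^{O(1)}$ memory. To do so, we divide the stream into few segments. A set that crosses a boundary is handled recursively. A set inside one segment is replaced by elements of $h$ different segments. Individual replacements may be heavier than the originals, but averaging over cyclic shifts controls the total.

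\subsection{Merging Segments}

For $|S|<h$, the \emph{label} of $e$ over $S$ is $\ell(e\mid S)=(\text{type of }e,\lfloor g(e\mid S)/\eta\rfloor)$. The number of labels is at most a constant $\Lambda$. Ties in weight are broken by arrival time, and $r_{<i}$ denotes $\{r_1,\dots,r_{i-1}\}$.

Consider a sequence of disjoint intervals of the stream. A \emph{chain} is a sequence $(r_1,\dots,r_t)$, $t\le h$, taken from strictly increasing intervals, in which each $r_i$ is the lightest element of its interval having label $\ell(r_i\mid r_{<i})$ over $r_{<i}$. Elements of chains are \emph{pivots}. Prefixes of chains are chains, so $t$ intervals have at most $(t\Lambda+1)^h$ pivots. Deleting an interval or merging two adjacent intervals creates no new chain.

Let $n_0$ be such that every coloring of the $h$-subsets of an $n_0$-set with $\Lambda^{h^2}$ colors has a monochromatic subset of size $2h$. It exists by Ramsey's theorem. Put $n_1=(n_0\Lambda+1)^h$.

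Let $Q$ be a set of at most $n_1$ elements preceding an interval $I$. The \emph{profile} of $e\in I$ is the list of labels $\ell(e\mid S)$ for $S\subseteq Q$, $|S|<h$. The \emph{table} $T(I,Q)$ contains the lightest element of $I$ with each profile that occurs. It has constant size.

Now fix a partition of the past stream into intervals, called \emph{segments}. A \emph{$(Q,C)$-match} for a tuple $(t_1,\dots,t_h)$ is a chain $(r_1,\dots,r_h)$ of total weight at most $C$ such that $r_{<h}\subseteq Q$ and, for some permutation $\pi$,
\[
\ell(r_i\mid r_{<i})=\ell(t_{\pi(i)}\mid r_{<i})\qquad(1\le i\le h).
\]
A union $J$ of two adjacent segments is \emph{safe} if the following holds for every integer $C\in[0,hW]$: there is a set $Q$ of at most $n_1$ pivots preceding $J$ such that every tuple in $T(J,Q)^h$ of total weight at most $C$ has a $(Q,C)$-match.

Let $q=1+\lfloor\log_{1+1/h}(hW)\rfloor$ and $\nu=n_0(q+1)^{n_0}$, so that $\nu=(\log W)^{O(1)}$.

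\begin{lemma}\label{lem:pattern}
Every sequence of $\nu$ integers in $[0,hW]$ has a subsequence $C_1,\dots,C_{n_0}$ with
\begin{equation}\label{eq:pattern}
(h-1)C_i+\min\{C_j,C_l\}\le hC_j\qquad\text{for all }i<j<l.
\end{equation}
\end{lemma}
\begin{proof}
A non-decreasing subsequence of length $n_0$ suffices. If there is none, the Erd\H{o}s--Szekeres theorem gives a strictly decreasing subsequence of length $(q+1)^{n_0}$. We show by induction that a strictly decreasing sequence of length $(q+1)^t$ contains $t$ terms satisfying \eqref{eq:pattern}.

Let $y$ be its last term, and classify the other terms $x$ by $\lfloor\log_{1+1/h}(x-y)\rfloor$. There are at most $q$ classes, so one has at least $(q+1)^{t-1}$ terms. Any $x>x'$ in this class satisfy $h(x-x')\le x'-y$, and hence $(h-1)x+y\le hx'$. Take $t-1$ terms of the class by induction and append $y$.
\end{proof}

\begin{lemma}\label{lem:safe}
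If $2\nu$ segments are grouped into $\nu$ consecutive pairs, the union of some pair is safe.
\end{lemma}
\begin{proof}
Suppose that each union fails the definition for some value of $C$. By Lemma~\ref{lem:pattern}, choose unions $J_1,\dots,J_{n_0}$, in stream order, whose failing values $C_1,\dots,C_{n_0}$ satisfy \eqref{eq:pattern}. Let $Q_a$ be the set of pivots of the sequence $J_1,\dots,J_{a-1}$. These are pivots of the original partition, and $|Q_a|\le n_1$. Hence some tuple $t^a\in T(J_a,Q_a)^h$ of total weight at most $C_a$ has no $(Q_a,C_a)$-match.

Given $a_1<\dots<a_h$ and a cyclic shift $\pi$ of $\{1,\dots,h\}$, build a chain as follows: $r_i$ is the lightest element of $J_{a_i}$ whose label over $r_{<i}$ equals $\ell(t^{a_i}_{\pi(i)}\mid r_{<i})$. Then $w(r_i)\le w(t^{a_i}_{\pi(i)})$, and $r_i$ depends only on $\pi$ and $a_1,\dots,a_i$. Color $\{a_1,\dots,a_h\}$ by the $h^2$ labels obtained from all $\pi$ and $i$. Take a monochromatic set of $2h$ indices and rename them $1,\dots,2h$, keeping their intervals, values, sets and tuples.

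Choose $a\in\{h,h+1\}$ with the smaller $C_a$, and consider the $h$ chains built from the indices $(1,\dots,h-1,a)$. By \eqref{eq:pattern}, their average weight is at most
\[
\frac{C_1+\dots+C_{h-1}+C_a}{h}\le C_h.
\]
Fix a shift $\pi$ whose chain $(r_1,\dots,r_h)$ has weight at most $C_h$. Note that $r_{<h}\subseteq Q_h$. For each $i$, the indices $(1,\dots,i-1,h,h+1,\dots,2h-i)$ produce the same prefix $r_{<i}$ and have the same color. Thus $\ell(r_i\mid r_{<i})=\ell(t^h_{\pi(i)}\mid r_{<i})$. This chain is a $(Q_h,C_h)$-match for $t^h$, a contradiction.
\end{proof}

\subsection{1-Pass Summary for Large Elements}

Algorithm~\ref{alg:sum} is recursive in $h$. The base case $\Summ_0$ stores nothing.

\begin{algorithm}[ht]
\caption{$\Summ_h(g)$}\label{alg:sum}
\begin{algorithmic}[1]
\State Start an instance $\mathcal A$ of $\Summ_{h-1}(g)$.
\For{each arriving element $e$}
\State Create a \emph{checkpoint} before $e$, holding a copy of the elements stored by $\mathcal A$.
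\For{each subset $P$ of this copy with $0<|P|<h$}
\State Start $\Summ_{h-|P|}(g(P\cup\cdot))$ at this checkpoint.
\EndFor
\State Feed $e$ to $\mathcal A$ and to the instances at all checkpoints.
\State Append the segment $\{e\}$, with $T(\{e\},Q)$ for every set $Q$ of at most $n_1$ earlier pivots.
\If{there are $2\nu$ segments}
\State Find a safe union $J$ and store all current pivots as its \emph{archive}.
\State Merge its two halves and their tables.
\State Delete the checkpoint between the halves and the archives of the halves.
\State Delete every table $T(I,Q)$ for which $Q$ no longer consists of pivots.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sum}
Algorithm~\ref{alg:sum} has the following guarantees at every moment.
\begin{itemize}
\item Every nonempty set $A$ of at most $h$ past elements, none of them stored, has a substitute consisting of stored elements.
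\item The memory and the number of queries per element are $(\log W)^{O(1)}$.
\end{itemize}
\end{theorem}
\begin{proof}
The set of pivots preceding a segment can only shrink, so every required table is available. The table of a union is obtained by keeping the lighter element for each profile. All chains can be computed from the tables, since $T(I,r_{<i})$ contains the lightest element of $I$ with each label over $r_{<i}$. Safety can therefore be tested, and Lemma~\ref{lem:safe} supplies $J$.

There are at most $2\nu$ segments and checkpoints, and $\nu^{O(1)}$ pivots, table entries and archived elements. By induction on $h$, each checkpoint holds $(\log W)^{O(1)}$ instances of that size. Every query concerns at most $h$ stored elements. This proves the resource bounds.

For the first claim, we again use induction on $h$. If $|A|<h$, then $\mathcal A$ holds a substitute. Let $|A|=h$.
\begin{itemize}
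\item Case 1: a checkpoint splits $A$ into nonempty parts $A_1$ and $A_2$, in this order. The set $A_1$ is disjoint from the copy at the checkpoint, so the copy contains a substitute $R_1$ for it. The instance for $g(R_1\cup\cdot)$ holds a substitute $R_2$ for $A_2$, with a distinguished element $r$. Adding the two inequalities \eqref{eq:sub} and using submodularity shows that $R_1\cup R_2$, with $r$, is a substitute for $A$.
\item Case 2: $A$ lies in one segment $J$. The element of a singleton segment is stored, so $J$ was formed by a safe merge. Take the set $Q$ given by safety for $C=w(A)$. Replacing each element of $A$ by the entry of $T(J,Q)$ with the same profile gives a tuple of weight at most $C$. Its match $R=\{r_1,\dots,r_h\}$ is in the archive. Since $r_{<h}\subseteq Q$, we can list $A$ as $e_1,\dots,e_h$ with $\ell(e_i\mid r_{<i})=\ell(r_i\mid r_{<i})$. The types agree, and
\[
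g(e_i\mid R-r_h)\le g(e_i\mid r_{<i})\le g(r_i\mid r_{<i})+\eta.
\]
Summing over $i$ gives \eqref{eq:sub}.\qedhere
\end{itemize}
\end{proof}

A \emph{$p$-fold summary} consists of $p$ instances of $\Summ_h(g)$ in series. The first reads the stream, and each later one reads the elements that its predecessor discards, when they are discarded. The instances store disjoint sets, and a past element stored by none of them has been read by all of them. Hence every nonempty set of at most $h$ such elements has $p$ pairwise disjoint stored substitutes.

\section{Offline Algorithm for Stored Elements}\label{sec:off}

Let $g:2^V\to[0,M]$ be submodular, with $|V|=m$. Let $a_1,\dots,a_d$ be non-negative cost vectors, let $\beta_1,\dots,\beta_d\ge0$, and put $\mathcal P=\{x\in[0,1]^V:a_j\cdot x\le\beta_j\text{ for all }j\}$. We need a guarantee that credits $g(\emptyset)$ with the same coefficient as the optimum.

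Given $x\in\mathcal P$, order $V$ as $e_1,\dots,e_m$ so that $x_1\le\dots\le x_m$, and let $y_i=\min\{x_i,(4x_i+1)/9\}$. We construct the distributions of random sets $\emptyset=X_0\subseteq\dots\subseteq X_m$ explicitly. Write $Y_i=X_i\cup\{e_{i+1},\dots,e_m\}$ and
\[
\alpha_i=g(e_i\mid X_{i-1}),\qquad \alpha'_i=g(e_i\mid Y_{i-1}-e_i)\le\alpha_i.
\]
The set $X_i$ is $X_{i-1}+e_i$ if a bit $\xi_i$ equals $1$, and is $X_{i-1}$ otherwise. We choose the probabilities $\Pr[\xi_i=1\mid X_{i-1}=X]$ so that
\begin{equation}\label{eq:moments}
\E[\xi_iF]=y_i\,\E[F]\qquad\text{for }F\in\{1,\alpha_i,\alpha'_i,a_1(X_{i-1}),\dots,a_d(X_{i-1})\}.
\end{equation}
These are $d+3$ linear equations over a cube, and the constant choice $y_i$ solves them. We take a vertex solution, which has at most $d+3$ fractional coordinates. The distribution $\mathcal D(x)$ of $X_m$ is then supported on at most $1+(d+3)m$ sets. Define $q(x)\in\mathbb R^V$ by $q_i=(1-y_i)\E\alpha_i+y_i\E\alpha'_i$. Algorithm~\ref{alg:off} runs projected online gradient ascent \cite{Z03} on these vectors, with an accuracy parameter $\gamma>0$.

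\begin{algorithm}[ht]
\caption{Ordered Double Greedy}\label{alg:off}
\begin{algorithmic}[1]
\State Set $x=0$ and $T=1+\lceil(mM/\gamma)^2\rceil$.
\For{$T$ rounds}
\State Output the distribution $\mathcal D(x)$.
\State Replace $x$ by the Euclidean projection of $x+q(x)/(M\sqrt T)$ onto $\mathcal P$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:off}
Algorithm~\ref{alg:off} is deterministic, makes $\operatorname{poly}(m,M/\gamma)$ queries, and has the following guarantees.
\begin{itemize}
\item Every output distribution has $\E a_j(S)\le\beta_j$ and $\Var a_j(S)\le\beta_j\max_ea_j(e)$ for all $j$.
\item If $\mathbf 1_Z\in\mathcal P$, some output distribution has $\E g(S)\ge\frac49(g(Z)+g(\emptyset))-\gamma$.
\end{itemize}
\end{theorem}
\begin{proof}
By \eqref{eq:moments}, $\xi_i$ has mean $y_i\le x_i$ and is uncorrelated with $a_j(X_{i-1})$. So $a_j(X_m)$ has mean $\sum_iy_ia_j(e_i)$ and variance $\sum_iy_i(1-y_i)a_j(e_i)^2$. This proves the first claim.

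For the second, fix $x$, and let $o=\mathbf 1_Z$ and $Z_i=X_i\cup(Z\cap\{e_{i+1},\dots,e_m\})$. Write $\bar\alpha=\E\alpha_i$ and $\bar\alpha'=\E\alpha'_i$. Let $\Delta^X_i,\Delta^Y_i,\Delta^Z_i$ be the expected changes of $g$ along the three sequences in step $i$. Since $X_{i-1}\subseteq Z_{i-1}-e_i\subseteq Y_{i-1}-e_i$, submodularity and \eqref{eq:moments} give
\[
\Delta^X_i=y_i\bar\alpha,\qquad \Delta^Y_i=-(1-y_i)\bar\alpha',\qquad \Delta^Z_i\ge y_i\bar\alpha'-o_iq_i.
\]
For $o_i=1$ the last bound reads $-(1-y_i)\bar\alpha$. Put $\omega_i=\min\{1,4y_i/(1-y_i)\}$. Substitution yields
\[
4\Delta^X_i+4\Delta^Z_i+\omega_i\Delta^Y_i-4q_i(x_i-o_i)\ge
\begin{cases}
4y_i^2(\bar\alpha-\bar\alpha')&\text{if }x_i\le1/5,\\
(3y_i-1)^2(\bar\alpha-\bar\alpha')&\text{if }x_i\ge1/5.
\end{cases}
\]
Both expressions are non-negative. Since $0\le\omega_1\le\dots\le\omega_m\le1$ and $g\ge0$, summation by parts gives $\sum_i\omega_i\Delta_i^Y\le\E g(Y_m)$. All three sequences end at $X_m$, so
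\begin{equation}\label{eq:first}
9\,\E g(X_m)\ge4g(Z)+4g(\emptyset)+4\,q(x)\cdot(x-o).
\end{equation}
Let $\theta=1/(M\sqrt T)$. As $|q_i|\le M$, one round increases $\|x-o\|_2^2$ by at most $2\theta\,q(x)\cdot(x-o)+\theta^2mM^2$. This squared distance starts at most $m$ and stays non-negative. The average of $q(x)\cdot(x-o)$ over the rounds is therefore at least $-mM/\sqrt T\ge-\gamma$. Apply \eqref{eq:first} in the best round.
\end{proof}

\section{Streaming Algorithm for $d$-Knapsack}\label{sec:main}

We first assume an estimate of $\OPT$ and some information about the costs in a good solution. We then enumerate the cost information, and finally remove the estimate.

An integer $\mu\ge0$ will control the memory. Let $\gamma\in(0,1/100)$ and set
\[
\delta=\frac{\gamma^3}{20d},\quad \kappa=\frac\gamma\delta,\quad h=\Big\lceil\frac1{\gamma\delta}\Big\rceil,\quad \eta=\frac\gamma h,\quad D=\Big\lceil\frac{14d}\eta\Big\rceil,\quad p=\Big\lceil\frac{Dh}\gamma\Big\rceil.
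\]
We take $\gamma$ small enough that $h\ge\mu+2$. Constants in error terms $O(\gamma)$ depend only on $d$. Until Section~\ref{sec:onepass} we know a value $v\ge\OPT$, and we scale $f$ so that $v=1$.

\subsection{Streaming Algorithm for $d$-Knapsack Knowing OPT and the Scales}

Fix \emph{scales} $s_1,\dots,s_d\in[1,b]$. Put $\bar c_j=c_j/s_j$, $\bar c=(\bar c_1,\dots,\bar c_d)$ and $\size(S)=\sum_j\bar c_j(S)$. An element is \emph{small} if its size is at most $\delta$. A set $S$ of small elements splits into at most $1+2\size(S)$ parts of size at most $1$. Each part is feasible, so
\begin{equation}\label{eq:small}
f(S)\le1+2\size(S).
\end{equation}

Let $\hat c_j(e)=\lceil\bar c_j(e)/\eta\rceil$. The weight of $e$ is $\hat c_1(e)$, which is at most $W=\lceil b/(\eta s_1)\rceil$. Its type is $(\hat c_2(e),\dots,\hat c_d(e))$; for $d=1$ there is only one type. A substitute $R$ for $A$ then satisfies
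\begin{equation}\label{eq:round}
\bar c_j(R)\le\bar c_j(A)+\eta|A|\qquad\text{for all }j.
\end{equation}
Fix also a set $\Gamma$ of at most $h$ types.

\begin{definition}[Fitting Set]
A set $T$ fits $(s,\Gamma)$ if $c_j(T)\le b-3\gamma s_j$ for all $j$, and $T$ is a disjoint union $H\cup L$, where $H$ has at most $h$ elements, all with types in $\Gamma$, and $L$ consists of small elements with $\bar c_j(L)\le2$ for all $j$.
\end{definition}

A \emph{price} is a vector $\lambda\in[0,\kappa\gamma+\gamma]^d$ whose entries are multiples of $\gamma$. Algorithm~\ref{alg:thread} grows trees of nodes that run in parallel. A node has a \emph{base} $P$ and a price, and reads only elements that arrive after its creation. It keeps its bins and its summary after it stops. To \emph{test} a set means to make it the current answer if it is feasible and better than the current answer, which is initially $\emptyset$.

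\begin{algorithm}[ht]
\caption{Branching Thresholds for $d$-Knapsack Knowing OPT and $(s,\Gamma)$}\label{alg:thread}
\begin{algorithmic}[1]
\Procedure{Branch}{$P,i$}
\State If $i\le D$, start \Call{Node}{$P,\lambda,i$} for every price $\lambda$.
\EndProcedure
\Procedure{Node}{$P,\lambda,i$}
\State Create $2p$ empty open bins and a $p$-fold summary $\mathcal S$ for $f(P\cup\cdot)$.
\While{fewer than $p$ bins are closed and another element $e$ arrives}
\State If $i=0$, test all sets of at most $h$ elements from those stored by $\mathcal S$ and $e$.\label{line:test}
\State If the type of $e$ is in $\Gamma$, feed $e$ to $\mathcal S$.
\If{$e$ is small and some open bin $B$ has $f(e\mid P\cup B)\ge\lambda\cdot\bar c(e)$}
\State Add $e$ to the first such bin $B$.
\State If $f(B\mid P)\ge\eta$ or $\size(B)\ge\delta$, close $B$ and call \Call{Branch}{$P\cup B,i+1$}.
\EndIf
\EndWhile
\State Call \Call{Branch}{$P\cup R,i+1$} for every set $R$ of at most $h$ elements stored by $\mathcal S$.
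\EndProcedure
\State Call \Call{Branch}{$\emptyset,0$} and read the stream.
\State Let $U$ be the set of elements in all bases, bins and summaries at the end.
\For{each base $P$ and each $A\subseteq U$ with $|A|\le h$}
\State Set $\beta_j=\min\{2,(b-c_j(P)-c_j(A))/s_j-\gamma\}$. Skip this pair if some $\beta_j<0$.
\State Let $V$ consist of $A$ and the small elements of $U$. Set $a_j=0$ on $A$ and $a_j=\bar c_j$ elsewhere.
\State Run Algorithm~\ref{alg:off} with $g=f(P\cup\cdot)$ and $M=|U|+1$.
\State Test $P\cup S$ for every $S$ in the support of an output distribution.
\EndFor
\State\Return the current answer.
\end{algorithmic}
\end{algorithm}

The next lemma finds one base that pays for all discarded elements of a fitting set.

\begin{lemma}\label{lem:base}
Let $T$ fit $(s,\Gamma)$ and let $Z=T\cap U$. Some base $P$ satisfies
\[
f(P)+f(P\cup Z)\ge f(T)-O(\gamma),\qquad c_j(P)\le c_j(T\setminus Z)+2\gamma s_j\quad\text{for all }j.
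\]
\end{lemma}
\begin{proof}
Write $T=H\cup L$ as in the definition. We walk through the calls of \textsc{Branch}, keeping a base $P$ and a set $Y\subseteq T\setminus U$ of \emph{pending} elements. All pending elements arrive after the current call. Initially $P=\emptyset$ and $Y=T\setminus U$, and we stop when $Y=\emptyset$.

Let $K$ be the union of the bins added to $P$ so far, let $L'$ be the set of elements of $L$ deleted from $Y$ so far, and put $z=\bar c(K)-\bar c(L')$. Let $z^+$ be its positive part. We inspect the node of the current call whose price $\lambda$ is $\kappa z^+$ rounded up to multiples of $\gamma$. Let $G\subseteq L$ and $A\subseteq H$ be the pending elements that this node reads. We make the first applicable move below.
\begin{itemize}
\item Move 1: $\size(G)\ge\delta$. Delete from $Y$ a set $G_0\subseteq G$ of size in $[\delta,2\delta]$, and stay at the same call.
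\item Move 2: $A=\emptyset$ and the node closes $p$ bins. Choose a closed bin $B$ and pass to the call for $P\cup B$. Delete from $Y$ the set $G_0$ of elements of $G$ that arrived before $B$ closed.
\item Move 3: otherwise, delete $G_0=G$ and $A$ from $Y$. Choose a substitute $R$ for $A$ in the node's summary, with $R=\emptyset$ if $A=\emptyset$, and pass to the call for $P\cup R$.
\end{itemize}
The choices of $B$ and $R$ are specified below. Set $B=\emptyset$ in Moves 1 and 3. Every move changes $z$ by $\Delta=\bar c(B)-\bar c(G_0)$, and both $B$ and $G_0$ have size at most $2\delta$. The threshold rule gives $f(B\mid P)\ge\lambda\cdot\bar c(B)$.

\medskip\noindent\emph{Cost and length of the walk.}
Let $\Phi(z)=\frac\kappa2\|z^+\|_2^2$. This function is non-decreasing in each coordinate, and
\begin{equation}\label{eq:smooth}
\Phi(z+x)\le\Phi(z)+\kappa z^+\cdot x+\tfrac\kappa2\|x\|_2^2\qquad\text{for all }x.
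\end{equation}
Taking $x=\bar c(B)$ shows that a move increases $\Phi$ by at most $f(B\mid P)+\gamma\size(B)$. By submodularity and \eqref{eq:small}, the gains $f(B\mid P)$ sum to at most $f(K)\le1+2\size(K)$. Let $\zeta=\max_jz_j^+$. Since $\size(L)\le2d$, we have $\size(K)\le2d+d\zeta$. Hence, after every move,
\[
10d(\zeta/\gamma)^2\le\Phi(z)\le1+3\size(K)\le7d+3d\zeta.
\]
This forces $\zeta\le\gamma$. In particular the required price always exists, $\size(K)\le3d$, and $f(K)\le7d$. The cost claim follows from $z_j\le\gamma$ and \eqref{eq:round}, since at most $h$ elements are substituted in total.

Move 1 occurs at most $2d/\delta$ times. Every closed bin has gain at least $\eta$ or size at least $\delta$, so Move 2 occurs at most $7d/\eta+3d/\delta$ times. Move 3 either deletes an element of $H$ or concerns a node that read to the end of the stream, in which case it empties $Y$. It occurs at most $h+1$ times. Since $1/\delta\le h\le1/\eta$, there are at most $D$ moves. The depth limit therefore never obstructs the walk.

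Each move has $\|\Delta\|_1\le4\delta$, and these norms sum to at most $5d$. Also $\|\lambda-\kappa z^+\|_\infty\le\gamma$. By \eqref{eq:smooth}, a move increases $\Phi$ by at most $\lambda\cdot\Delta+3\gamma\|\Delta\|_1$. As $\Phi$ starts at $0$ and is non-negative,
\begin{equation}\label{eq:regret}
\sum_{\text{moves}}\lambda\cdot\Delta\ge-15d\gamma.
\end{equation}

\medskip\noindent\emph{Value.}
Let $X=P\cup Z\cup Y$ and $\Psi=f(P)+f(X)$. Initially $\Psi\ge f(T)$, and finally $\Psi=f(P)+f(P\cup Z)$. At all times $f(X)\le7d+h+1\le2h$. Each use of Lemma~\ref{lem:disjoint} thus loses at most $\tau=2\gamma/D$. Pending elements lie outside $U$. In particular, an element of $G$ was rejected by every bin of the node that was open when it arrived.

In Move 2, use Lemma~\ref{lem:disjoint} to choose a closed bin with $f(X\cup B)\ge f(X)-\tau$. This bin rejected all of $G_0$. By submodularity, deleting $G_0$ from $X\cup B$ loses at most $\lambda\cdot\bar c(G_0)$. The term $f(P)$ gains at least $\lambda\cdot\bar c(B)$. So $\Psi$ changes by at least $\lambda\cdot\Delta-\tau$.

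In Moves 1 and 3, we first account for the deletion of $G_0$. At least $p$ bins remain open when the node stops. Choose one, $B'$, with $f(X\cup B')\ge f(X)-\tau$. It rejected all of $G_0$, so $X'=X\setminus G_0$ satisfies
\[
f(X)-\tau\le f(X'\cup B')+\lambda\cdot\bar c(G_0)\le f(X')+\eta+\lambda\cdot\bar c(G_0).
\]
For the last step, every element entered $B'$ with non-negative marginal value, which gives $f(B'\mid X')\le f(B'\mid P)<\eta$ even if $B'$ meets $X'$. This deletion changes $\Psi$ by at least $\lambda\cdot\Delta-\eta-\tau$.

If $A\ne\emptyset$ in Move 3, the summary holds $p$ disjoint substitutes for $A$ with respect to $f(P\cup\cdot)$. Choose one with $f(X'\cup R)\ge f(X')-\tau$. By \eqref{eq:sub}, deleting $A$ from $X'\cup R$ loses at most $f(R\mid P)+\eta|A|$, while $f(P)$ changes by $f(R\mid P)$. The further change in $\Psi$ is at least $-\eta|A|-\tau$.

By \eqref{eq:regret}, the total loss is at most $15d\gamma+2D\tau+\eta(2d/\delta+2h+1)=O(\gamma)$.
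\end{proof}

\begin{theorem}\label{thm:thread}
Assume $\OPT\le1$. Algorithm~\ref{alg:thread} has the following guarantees.
\begin{itemize}
\item If $T$ fits $(s,\Gamma)$, the output has value at least $\frac49f(T)-O(\gamma)$.
\item If $s=(1,\dots,1)$ and $O$ is a feasible set of at most $h$ elements with types in $\Gamma$, the output has value at least $\frac12f(O)-O(\gamma)$.
\item The memory is $(\min_js_j)(\log W)^{O(1)}$. There are $(\log W)^{O(1)}$ queries per element and $\operatorname{poly}(|U|,\log W)$ queries after the pass. These bounds need only that $f(\emptyset)\le1$ and $f(e)\le1$ for every element read.
\end{itemize}
\end{theorem}
\begin{proof}
For the first claim, take $P$ and $Z$ from Lemma~\ref{lem:base}, and let $A=H\cap U$. The cost bound of the lemma and the slack of $T$ give $a_j(Z)\le\beta_j$ for all $j$. In particular this pair is not skipped, and $P\cup A$ is feasible. Theorem~\ref{thm:off} provides a distribution with
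\[
\E f(P\cup S)\ge\tfrac49f(T)-O(\gamma),\qquad \E a_j(S)\le\beta_j\le2,\qquad \Var a_j(S)\le2\delta.
\]
Let $\mathcal E$ be the event that $a_j(S)>\beta_j+\gamma$ for some $j$. Outside $\mathcal E$, the set $P\cup S$ is feasible. Chebyshev's inequality gives $\Pr[\mathcal E]\le2d\delta/\gamma^2\le\gamma$. By \eqref{eq:small},
\[
f(P\cup S)\le f(P\cup(S\cap A))+f(S\setminus A)\le2+2\sum_ja_j(S).
\]
By Cauchy--Schwarz, $\E[a_j(S)\mathbf 1_{\mathcal E}]\le2\gamma+\sqrt{2\delta\gamma}$. So $\mathcal E$ contributes $O(\gamma)$ to the expected value, and some feasible tested set has the claimed value.

For the second claim, no element is small, so the roots read the whole stream. We may assume $O\ne\emptyset$. Let $e$ be its last element, and let $Z$ consist of $e$ and the elements of $O$ stored by a root's summary when $e$ arrives. Put $A=O\setminus Z$. If $A=\emptyset$, line~\ref{line:test} tests $O$. Otherwise Lemma~\ref{lem:disjoint} gives a stored substitute $R$ for $A$, with distinguished element $r$, such that
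\[
(1-1/p)f(O)\le f(O\cup(R-r))\le f(Z\cup(R-r))+f(R)+\gamma,
\]
where the second inequality is \eqref{eq:sub}. By \eqref{eq:round}, $c_j(Z)+c_j(R)\le b+\gamma$. All costs are at least $1$ and $Z\ne\emptyset$, so both $R$ and $Z\cup(R-r)$ are feasible. Both are tested in line~\ref{line:test}.

For the third claim, one branching raises the value of a base by at most $h$. All summaries may therefore use the constant $M=1+(D+1)h$. By Theorem~\ref{thm:sum}, a node has $(\log W)^{O(1)}$ children. The depth is constant, so there are $(\log W)^{O(1)}$ nodes. A bin has size at most $1$, so it is feasible and has at most $\min_js_j$ elements. A base is a union of at most $D$ sets, each a bin or a set of at most $h$ elements. The bounds follow from Theorems~\ref{thm:sum} and~\ref{thm:off}.
\end{proof}

\subsection{Streaming Algorithm for $d$-Knapsack Knowing OPT}

Call a rounded cost $\hat c_j$ \emph{pinned} if $\eta\hat c_j$ is within $3h$ of $0$ or of $b/s_j$. A pair $(s,\Gamma)$ is \emph{admissible} if all $s_j$ are powers of two and, for each $j\ge2$, at most $\mu$ types in $\Gamma$ have a $j$-th cost that is not pinned. Each coordinate has $O(1)$ pinned values and $O(b)$ values in all. Thus each $s$ belongs to $O(b^{(d-1)\mu})$ admissible pairs.

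We show that a large part of an optimal set $O$ fits an admissible pair. For $e\in O$, let $u(e)$ be its marginal value with respect to the earlier elements of $O$. Optimality and submodularity give $0\le f(e\mid O-e)\le u(e)\le f(e)$. They also give $u(O)\le\OPT$ and
\begin{equation}\label{eq:u}
f(T)\ge f(\emptyset)+u(T)=\OPT-u(O\setminus T)\qquad\text{for all }T\subseteq O.
\end{equation}
Let $m=\max\{\mu,1\}$, and let $H_0$ consist of the $\min\{h,|O|\}$ elements of $O$ with the largest $u$. Call $O$ \emph{long} if $|O|>h$, or if $d\ge2$ and $|O|>m$. For long $O$ and $j\ge2$, let $E_j$ consist of the $m+1$ elements of $H_0$ with the largest $c_j$.

\begin{lemma}\label{lem:fit}
Suppose that $O$ is long and $F\subseteq H_0$ meets each of $E_2,\dots,E_d$. Then some set $T$ with $f(T)\ge\OPT-u(F)-O(\gamma)$ fits an admissible pair.
\end{lemma}
\begin{proof}
Put $H=H_0\setminus F$ and $\sigma_j=b-c_j(H)$. Since $H\ne O$, we have $\sigma_j\ge1$. Choose powers of two with $s_j\le\sigma_j<2s_j$, and let $\Gamma$ be the set of types of $H$.

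Fix $j\ge2$. An element of $F\cap E_j$ has cost at most $\sigma_j$. So every element of $H\setminus E_j$ has cost at most $\sigma_j$, and its rounded cost is pinned. Also $|H\cap E_j|\le m$, which proves admissibility if $\mu\ge1$. If $\mu=0$, then $H\cap E_j$ has at most one element. Its cost is at least $c_j(H)-(h-1)\sigma_j\ge b-2hs_j$, so it is pinned too.

Start with $L=O\setminus H_0$, for which $c_j(L)\le\sigma_j<2s_j$. Delete its elements that are not small. There are at most $2d/\delta$ of them, each with $u(e)\le1/h$, so their total $u$-value is at most $2d\gamma$.

Now consider each coordinate $j$ in turn. If $\bar c_j(L)\le1/2$, then $H\cup L$ already has slack $s_j/2\ge3\gamma s_j$. Otherwise delete elements of $L$ in increasing order of $u/c_j$ until their total $\bar c_j$ reaches $3\gamma$. This total is at most $4\gamma$, so their $u$-value is at most $8\gamma$. The final set $T=H\cup L$ fits $(s,\Gamma)$, and \eqref{eq:u} bounds its value.
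\end{proof}

\begin{algorithm}[ht]
\caption{Branching Thresholds for $d$-Knapsack Knowing OPT}\label{alg:opt}
\begin{algorithmic}[1]
\State Run Algorithm~\ref{alg:thread} on $f/v$, in parallel for all admissible pairs $(s,\Gamma)$.
\State\Return the best output.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:opt}
Assume $\OPT\le v$ and $0<\epsilon<1$. The value $\ALG$ of Algorithm~\ref{alg:opt} and its resources satisfy the following.
\begin{itemize}
\item If $\mu=\lceil(1+\ln d)/\epsilon\rceil$, then $\ALG\ge\frac49(1-\epsilon)\OPT-O(\gamma)v$.
\item If $\mu=0$, then $\ALG\ge\rho_d\OPT-O(\gamma)v$.
\item The memory is $O(b^{1+(d-1)\mu})$, and there are $b^{(d-1)\mu}(\log b)^{O(1)}$ queries per element.
\end{itemize}
\end{theorem}
\begin{proof}
Scale so that $v=1$. The runs with $s=(1,\dots,1)$ test every singleton, so we may assume $|O|\ge2$. If $O$ is not long, then $|O|\le h$, and either $d=1$ or $|O|\le\mu$. Its types are then admissible for $s=(1,\dots,1)$, and Theorem~\ref{thm:thread} gives $\ALG\ge\frac12\OPT-O(\gamma)$.

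If $O$ is long, Theorem~\ref{thm:thread} and Lemma~\ref{lem:fit} give
\[
\ALG\ge\tfrac49(\OPT-u(F))-O(\gamma)
\]
for every $F\subseteq H_0$ that meets all $E_j$. We find a good $F$ by a probabilistic argument.
\begin{itemize}
\item Case 1: $\mu=\lceil(1+\ln d)/\epsilon\rceil$. Put each element of $H_0$ in $F$ independently with probability $\ln d/(\mu+1)$. Each $E_j$ is missed with probability at most $1/d$. If it is missed, add its element with the smallest $u$, which has $u$-value at most $\OPT/(\mu+1)$. Then $\E u(F)\le(1+\ln d)\OPT/(\mu+1)\le\epsilon\OPT$.
\item Case 2: $\mu=0$. Put each element of $H_0$ in $F$ independently with probability $1-q$, and add one element of each pair $E_j$ that is missed. Since $u(e)\le f(e)\le\ALG$, we have $\E u(F)\le(1-q)\OPT+(d-1)q^2\ALG$. Rearranging gives
\[
\ALG\ge\frac{4q}{9+4(d-1)q^2}\OPT-O(\gamma).
\]
Take $q=1$ for $d\le3$ and $q=3/(2\sqrt{d-1})$ for $d\ge4$.
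\end{itemize}

For the memory, at most $(i+1)^d$ vectors $s$ have $\min_js_j\in(b/2^{i+1},b/2^i]$, and each has $\log W=O(i+1)$. By Theorem~\ref{thm:thread}, the total is
\[
O(b^{(d-1)\mu})\sum_{i\ge0}\frac b{2^i}(i+2)^{O(1)}=O(b^{1+(d-1)\mu}).
\]
The query bound follows by summing over all admissible pairs.
\end{proof}

\subsection{1-Pass Streaming Algorithm for $d$-Knapsack}\label{sec:onepass}

It remains to guess $v$. Our errors are additive in $v$, so powers of two suffice.

\begin{algorithm}[ht]
\caption{1-Pass Branching Thresholds for $d$-Knapsack}\label{alg:main}
\begin{algorithmic}[1]
\State Set $f_{\max}=f(\emptyset)$.
\For{each arriving element $e$}
\State Set $f_{\max}=\max\{f_{\max},f(e)\}$ and $\mathcal V=\{2^i:i\in\mathbb Z,\ f_{\max}\le2^i\le2bf_{\max}/\gamma\}$.
\State Delete the runs with $v\notin\mathcal V$, and start Algorithm~\ref{alg:opt} for each new $v\in\mathcal V$.
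\State Feed $e$ to all runs.
\EndFor
\State\Return the best of $\emptyset$ and the outputs of the remaining runs.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Fix $d\ge1$ and $0<\epsilon<1$, and let $\gamma$ be sufficiently small. Algorithm~\ref{alg:main} is deterministic, reads the stream once, and returns a feasible set $S$ with the following guarantees.
\begin{itemize}
\item For $\mu=\lceil(1+\ln d)/\epsilon\rceil$, we have $f(S)\ge(\frac49-\epsilon)\OPT$ with memory $O(b^{1+(d-1)\mu}\log b)$. For one knapsack this memory is $O(b\log b)$.
\item For $\mu=0$, we have $f(S)\ge(\rho_d-\epsilon)\OPT$ with memory $O(b\log b)$.
\item There are $b^{(d-1)\mu}(\log b)^{O(1)}$ queries per element. The number of queries after the pass is polynomial in the memory. If $(d-1)\mu=0$, the memory is also at most $k(\log b)^{O(1)}$.
\end{itemize}
\end{theorem}
\begin{proof}
Assume $\OPT>0$. Feasible sets have at most $b$ elements, so the final $f_{\max}$ satisfies $f_{\max}\le\OPT\le bf_{\max}$. The run for the power of two $v\in[\OPT,2\OPT)$ is therefore started at some point and never deleted. Each element it misses has $f(e)<\gamma v/(2b)$. Hence the optimum over the elements it reads lies between $\OPT-\gamma v$ and $v$. Theorem~\ref{thm:opt} gives both ratios for small $\gamma$.

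There are $O(\log b)$ runs at any time. Each has $v\ge f_{\max}$, which is all that the resource bounds require. For the last assertion, when $(d-1)\mu=0$ there are $(\log b)^{O(1)}$ nodes in total, and every bin is feasible and so has at most $k$ elements.
\end{proof}

Both $P$ and $P\cup Z$ in Lemma~\ref{lem:base} are feasible sets of stored elements. Replacing the offline step by exhaustive search therefore raises the first ratio of Theorem~\ref{thm:main} to $1/2-\epsilon$, with the same memory.

\section{Hardness for One Knapsack}\label{sec:hard}

In this section an algorithm may remember arbitrary information. We restrict only the number of elements that remain available for queries and for the output.

\begin{theorem}\label{thm:hard}
For every $\epsilon>0$ there is $c>0$ such that the following holds for all sufficiently large $b$ and all $n\ge b$. If a randomized single-pass algorithm stores at most $cn$ elements and makes at most $e^{cb}$ queries, then on some instance with one knapsack of capacity $b$ and at most $n$ elements its expected value is at most $(\frac49+\epsilon)\OPT$.
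\end{theorem}

Taking $n$ to be a large enough polynomial in $b$ rules out memory polynomial in $b$ together with polynomially many queries. Repeating the constraint extends the theorem to every $d$.

\begin{proof}
Let $\gamma>0$ be small and $r$ a large integer. Put $\theta=3^{-1/(2r)}$, $\sigma=-\ln\theta$ and $a_j=\theta^{j-1}(1-\theta)$. We take $r$ large enough that
\begin{equation}\label{eq:geo}
\frac23-\gamma\le2\sum_{j=1}^ra_j\theta^j=\frac{4\theta}{3(1+\theta)}\le\frac23.
\end{equation}

\noindent\emph{The objective.}
Groups $N_1,\dots,N_r$ of $\lfloor n/(2r)\rfloor$ elements arrive in order. Each $N_i$ contains an independent, uniformly random hidden element $o_i$. Then $m=\lfloor\gamma b\rfloor$ pairs arrive. Each pair is split independently and uniformly between two sets $A$ and $B$. Let $n_j$ be the number of non-hidden elements of $S$ in $N_1\cup\dots\cup N_j$, and define
\[
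\varphi_1(S)=1-\sum_{j:\,o_j\notin S}a_j\theta^{n_j},\qquad \varphi_0(S)=\varphi_1(S)-\theta^{r+n_r}.
\]
Each subtracted term is non-increasing and supermodular, and $\sum_ja_j+\theta^r=1$. So both functions are monotone and submodular with values in $[0,1]$, and $\varphi_1-\varphi_0$ is non-negative and non-increasing.

Let $\alpha=|S\cap A|/m$, $\beta=|S\cap B|/m$ and $t=(\alpha+\beta)/2$. Set
\[
q=t^2-\tfrac14\max\{|\alpha-\beta|-\gamma,0\}^2,\qquad f=(1-2t+q)\varphi_0+2(t-q)\varphi_1.
\]
Since $\alpha\beta\le q\le t^2$, the two coefficients are non-negative and sum to at most $1$. Thus $0\le f\le1$, and $f$ is submodular on the groups $N_i$ for fixed $\alpha,\beta$. The derivative $q_\alpha$ is the median of $\beta-\gamma/2$, $t$ and $\beta+\gamma/2$. It lies in $[0,1]$ and is non-decreasing in $\alpha$ and $\beta$. Hence
\[
\partial_\alpha f=(1-q_\alpha)(\varphi_1-\varphi_0)-q_\alpha\varphi_1
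\]
is non-increasing in $\alpha$, in $\beta$, and in the set chosen from the groups. The same holds for $\partial_\beta f$, so $f$ is submodular.

\medskip\noindent\emph{The costs.}
Let $\xi_i=\sigma(\frac13+2\sum_{j\ge i}a_j\theta^j)\in[\sigma/3,\sigma]$ and $\Xi=\sum_i\xi_i\le r\sigma<1$. Elements of $N_i$ cost $(b-m)\xi_i/\Xi$, which lies in $[1,b]$ for large $b$. Elements of $A\cup B$ cost $1$. The set $\{o_1,\dots,o_r\}\cup A$ has cost $b$, and has $\varphi_1=1$ and $q\le\gamma/2$. So $\OPT\ge1-\gamma$.

\medskip\noindent\emph{Balanced sets.}
Call $S$ \emph{balanced} if $|\alpha-\beta|\le\gamma$. Let $S$ be feasible and balanced, with no hidden element. Feasibility gives $\sum_i\xi_i|S\cap N_i|\le\Xi+2\gamma$, that is,
\[
\sigma\Big(\frac{n_r-r}3+2\sum_ja_j\theta^j(n_j-j)\Big)\le2\gamma.
\]
Put $w=\theta^{n_r-r}\le\sqrt3$ and $\psi=w-1-\ln w\ge0$, so that $\varphi_1-\varphi_0=w/3$. We have $\theta^{n_j}\ge\theta^j(1-\sigma(n_j-j))$ and $w=1-\sigma(n_r-r)+\psi$. Together with \eqref{eq:geo}, these give $\varphi_0+\varphi_1\le1-\psi/3+3\gamma$. Writing $\tau=t-1/3$ and using $q=t^2$,
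\begin{align*}
f(S)&=\frac{1-t^2}2(\varphi_0+\varphi_1)+\frac{(1-t)(3t-1)}2(\varphi_1-\varphi_0)\\
&\le\frac49+2\gamma+\Big[-\tau^2+\frac{(1-t)\tau(w-1)}2\Big]-\frac{(1-t^2)\psi}6.
\end{align*}
The bracket is non-positive unless $\tau(w-1)>0$, and it is always at most $(1-t)^2(w-1)^2/16$. If $w<1$, then $\psi\ge(w-1)^2/2$ and $1-t^2\ge(1-t)^2$. If $w>1$ and $\tau>0$, then $\psi\ge(w-1)^2/4$ and $1-t^2\ge2(1-t)^2$. In both cases the subtracted term is at least $(1-t)^2(w-1)^2/12$. Therefore $f(S)\le4/9+2\gamma$.

\medskip\noindent\emph{What the algorithm sees.}
Fix the random bits of the algorithm and run it on the function obtained by replacing $q$ with $t^2$. For $S\subseteq N_1\cup\dots\cup N_i$, with $n_0=0$, the answer is
\[
\varphi_0(S)=1-\sum_{j<i:\,o_j\notin S}a_j\theta^{n_j}-\theta^{\,i-1+n_{i-1}+|S\cap N_i|},
\]
which does not depend on $o_i$. So $o_i$ is still stored at the end of $N_i$ with probability at most $cn/|N_i|\le4rc$. The output contains a hidden element with probability at most $4r^2c$.

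This run is also independent of the split into $A$ and $B$. By Hoeffding's inequality, each queried set, and the output, is unbalanced with probability at most $2e^{-\gamma^2m/2}$. If all are balanced, the run on $f$ is identical. The expected value on the random instance is thus at most
\[
\frac49+2\gamma+4r^2c+2(e^{cb}+1)e^{-\gamma^2m/2}.
\]
Choose $\gamma$ small, then $c$ small, then $b$ large. Since $\OPT\ge1-\gamma$ always, some fixed instance has the claimed property.
\end{proof}

\section{Conclusion and Future Work}\label{sec:con}

With memory polynomial in the standardized capacity and polynomially many queries, the optimal single-pass ratio for non-monotone submodular maximization is $4/9$ under any fixed number of knapsacks. A deterministic algorithm attains it up to $\epsilon$, and $O(b\log b)$ memory suffices for one knapsack.

Several questions remain. For $d\ge2$ we do not know the best ratio with near-linear memory, and we do not claim that $\rho_d$ is optimal. We also do not know whether the exponent of $b$ needed for ratio $4/9-\epsilon$ must grow with $1/\epsilon$. Our results do not close the gaps left in \cite{HMM26} for costs of unbounded range. Finally, a summary that avoids Ramsey's theorem might bring the dependence on $\epsilon$ within practical reach.

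\end{document}
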